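# A Short Proof of the Reduction of DOP to a PCFG

Claude

*Autonomous unpublished manuscript*

## Abstract

Goodman (1996) showed that the Data-Oriented Parsing (DOP) model, whose grammar can be exponentially large, is equivalent to a probabilistic context-free grammar with at most eight rules per corpus node. The proofs we know match the derivations of one grammar with those of the other. We give a proof that needs no such matching. Each new non-terminal is interpreted as an average over fragments, and the eight rules are then read off from a single product of two sums. The proof covers every parse tree, including those of probability zero. We also show that DOP tree probabilities need not sum to one. The original proof assumes that they do, and ours does not.

## 1 Introduction

The DOP model, proposed by Scha (1990) and developed by Bod (1993), uses all the fragments of a treebank as its grammar. There are generally far too many of these to list. Goodman (1996) removed this obstacle by constructing a Probabilistic Context-Free Grammar (PCFG), of size linear in the treebank, that gives every tree and every string its DOP probability. The construction has since been used for parsing at the scale of the Wall Street Journal treebank (Bod, 2003).

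The grammar takes four lines to write down, but its justification takes several stages. The difficulty is that one DOP step corresponds to many PCFG steps, and can do so in many ways, since a fragment may occur in many places in the corpus.

Here we avoid the difficulty by summing over derivations before comparing the grammars. We first review the model and the earlier arguments. We then prove the equivalence, for Goodman's own grammar and with no added hypotheses, using one identity and an induction on the parse tree. Afterwards we compare the proofs, and examine an assumption about total probability that is no longer needed.

## 2 Previous Research

Our trees are finite, ordered and, as in Goodman's construction, binary branching. Internal nodes are labelled by non-terminals, and leaves by terminals or non-terminals. A *parse tree* has only terminals at its leaves. We write $A(g,h)$ for the tree with root $A$ and subtrees $g$ and $h$, and we identify a symbol with the one-node tree it labels. The corpus is a finite list of parse trees, and the non-terminals are those occurring in it.

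A *fragment* at an internal corpus node is obtained by keeping that node and its two children and then, working downward, keeping both children or neither below each further node kept. The DOP model is the Stochastic Tree Substitution Grammar (STSG) whose elementary trees are these fragments. The probability of a fragment with root $A$ is its number of occurrences, divided by the number of occurrences of all fragments with root $A$. A *derivation* repeatedly replaces the leftmost non-terminal leaf by a fragment with that root. Its probability is the product of the probabilities of the fragments used. The probability of a parse tree is the sum over its derivations from the start symbol $S$.

For example, the corpus consisting of $S(S(x,x),x)$ has three fragments, each of probability $\frac13$: the whole tree, $S(S,x)$, and $S(x,x)$. The corpus tree has two derivations, and probability $\frac13+\frac19$.

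Goodman (1996; see also 1998, Section 4.3) proves his reduction by comparing derivations. He defines when a PCFG subderivation is isomorphic to a fragment, and computes the probabilities of such subderivations by an induction with eight cases. He extends the isomorphism to whole derivations. Repeated fragments keep it from being one to one, so he passes to a modified STSG in which they are kept apart. Finally, he excludes extra trees by an argument about total probability.

Bansal and Klein (2010) give a leaner variant of the construction, with separate rules for beginning, continuing and ending a fragment. They too argue through derivations, mapping those of the small grammar onto those of the large one and summing weights over preimages. Their grammar is a weighted grammar with unary rules. To recover Goodman's theorem from it, one must also eliminate the unary rules and rescale the weights.

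The ingredients of our proof are familiar. The grammar and the product decomposition (1) below are Goodman's, and our reading of his new non-terminals is suggested by his lemma on subderivations. Collins and Duffy (2001) factor a sum over fragments in the same way as we do, in order to count the fragments common to two trees. Splitting a PCFG probability by the first rule used is the inside recurrence of Baker (1979). Our contribution is to apply the factorization to the DOP probabilities themselves, where it gives the entire theorem.

## 3 Proof of the Reduction

We show that the two grammars give the same probability to every parse tree, once the PCFG's extra labels are erased, and hence to every string. We begin with the notation and the construction.

Give each corpus node a distinct address. If node $j$ has label $A$, let $F_j$ be the set of fragments at $j$, regarded as trees without addresses, and let $a_j=|F_j|$. At a leaf, $F_j$ is empty. Let $a=\sum_j a_j$. Here and below, $\sum_j$ ranges over the addresses labelled $A$. The counts for labels $B$ and $C$ are written $b_k$ and $c_l$.

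Suppose that node $j$, labelled $A$, has children $k$ and $l$, labelled $B$ and $C$. On each side, a fragment at $j$ either stops at the child or continues with a fragment at that child:

$$
F_j=\bigl\{\,A(g,h)\;:\;g\in\{B\}\cup F_k,\ \ h\in\{C\}\cup F_l\,\bigr\}. \tag{1}
$$

The unions are disjoint, so $a_j=(1+b_k)(1+c_l)$.

For each such node, Goodman's PCFG has a new non-terminal $A_j$ and the following rules, with probabilities in parentheses:

$$
\begin{array}{llll}
A_j\to B\,C & (1/a_j) \qquad & A\to B\,C & (1/a)\\
A_j\to B_k\,C & (b_k/a_j) & A\to B_k\,C & (b_k/a)\\
A_j\to B\,C_l & (c_l/a_j) & A\to B\,C_l & (c_l/a)\\
A_j\to B_k\,C_l & (b_kc_l/a_j) & A\to B_k\,C_l & (b_kc_l/a)
\end{array} \tag{2}
$$

A rule contributed by several nodes receives the sum of their contributions. When a child is a leaf its count is zero, and we omit all rules and terms having that count as a factor. The numerators in each column add up to $a_j$, so the rules for each non-terminal have total probability one.

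Now let $t$ be any parse tree. For any tree $f$, let $P(t\mid f)$ be the total probability of the DOP derivations leading from $f$ to $t$. This is a finite sum, since each step adds an internal node. For any symbol $X$ of the PCFG, let $Q(t\mid X)$ be the total probability of the PCFG trees with root $X$ that become $t$ when subscripts are erased.

**Theorem** (Goodman, 1996). *For every parse tree $t$ and every corpus non-terminal $A$, we have $Q(t\mid A)=P(t\mid A)$.*

*Proof.* Consider the equations

$$
P(t\mid A)=\frac1a\sum_j\sum_{f\in F_j}P(t\mid f),
\qquad
P(t\mid A_j):=\frac1{a_j}\sum_{f\in F_j}P(t\mid f). \tag{3}
$$

The first sorts DOP derivations by their first step. The second is a definition, which extends $P$ to the new symbols.

We show by induction on the size of $t$ that $Q(t\mid X)=P(t\mid X)$ for all symbols $X$. If $X$ is a terminal, both sides are $1$ when $t=X$ and $0$ otherwise. If $X$ is $A$ or $A_j$, both sides are $0$ unless $t$ has root $A$, so let $t=A(u,v)$.

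A derivation of $t$ from $A(g,h)$ is a derivation of $u$ from $g$ followed by one of $v$ from $h$. Thus $P(t\mid A(g,h))=P(u\mid g)\,P(v\mid h)$. Summing over (1) gives, for each node $j$ labelled $A$,

$$
\sum_{f\in F_j}P(t\mid f)
=\bigl(P(u\mid B)+b_k\,P(u\mid B_k)\bigr)\,\bigl(P(v\mid C)+c_l\,P(v\mid C_l)\bigr). \tag{4}
$$

By induction we may replace $P$ by $Q$ on the right. Multiplying out then gives one term $Q(u\mid Y)\,Q(v\mid Z)$ for each right hand side $YZ$ in (2), and its coefficient is the numerator in that row.

If $X=A_j$, divide (4) by $a_j$. If $X=A$, sum (4) over $j$ and divide by $a$. Either way, (3) and (2) give

$$
P(t\mid X)=\sum_{X\to YZ}\Pr(X\to YZ)\;Q(u\mid Y)\,Q(v\mid Z).
$$

The right side is $Q(t\mid X)$, with the PCFG trees sorted by their top rule. ∎

Taking $A=S$ and summing over the parse trees with a given yield shows that string probabilities agree. Since $t$ was arbitrary, a tree that DOP cannot derive also has probability zero under the PCFG, so there are no extra trees.

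## 4 Discussion

The saving comes from the definition in (3). Earlier proofs work out which fragments the symbol $A_j$ generates, and must then assemble those fragments into derivations and the derivations into trees. We instead give $A_j$ a value in the DOP model and check a single rule application.

As a result, no PCFG derivation is ever cut into fragments, and no map between derivations has to be defined or its preimages counted. The eight cases become the four terms of (4), under two normalizations. Repeated fragments need neither a modified STSG nor a separate argument, because a fragment occurring $m$ times simply appears $m$ times in the double sum in (3). Unlike the route through Bansal and Klein's grammar, ours has no intermediate grammar to convert. What we give up is the explicit correspondence between derivations, which the theorem does not require.

Binary branching matters only for the size of the grammar. For a node with $r\ge1$ children, (1) and (4) have $r$ factors. Each column of (2) then has one rule for each subset of the non-leaf children. The children in the subset are subscripted, and the numerator is the product of their counts. The proof is otherwise unchanged, so it also covers unary and lexical productions.

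## 5 Analysis of Total Probability

The last step of Goodman's (1996) proof takes the DOP probabilities of all parse trees to sum to one, so that none remains for extra PCFG trees. The corresponding statement is true of ordinary treebank PCFGs (Chi and Geman, 1998), but it can fail for DOP. This is a different matter from the statistical inconsistency of the DOP estimator (Johnson, 2002). The following example, which is not needed for the theorem, uses a standard branching process calculation.

Let $d=S(x,x)$, and let the corpus be the single tree $S(S(d,d),d)$. Give weight $z^i$ to a fragment with $i$ non-terminal leaves. By (1), each of the three copies of $d$ contributes $1$, the node $S(d,d)$ contributes $(z+1)^2$, and the root contributes $(z+(z+1)^2)(z+1)$. There are 17 fragment occurrences in all, so the number of non-terminal leaves of a random fragment has generating function

$$
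\varphi(z)=\frac{5+6z+5z^2+z^3}{17}.
$$

Let $q_n$ be the total probability of the complete derivations in which fragments are nested at most $n$ deep. Then $q_0=0$ and $q_{n+1}=\varphi(q_n)$. The function $\varphi$ is increasing on $[0,1]$, and

$$
\varphi\!\left(\tfrac34\right)=\tfrac{815}{1088}<\tfrac34 .
$$

Hence $q_n\le\frac34$ for every $n$. The total probability of all parse trees is $\lim q_n$, which is therefore at most $\frac34$.

The original argument can be repaired by checking that every PCFG derivation comes from a derivation of the modified STSG. The proof in Section 3 needs no such step, because it compares the two grammars on each tree separately.

## 6 Conclusion

We have proved Goodman's reduction in full from one identity: a sum over the fragments at a node factors into a left sum and a right sum, and expanding the product gives the rules of the PCFG. The equality of string probabilities and the absence of extra trees follow at once, whether or not the model's probabilities sum to one. The same method may be useful for other compact encodings of fragment grammars: assign each new symbol a value in the original model, and check that these values satisfy the new grammar's rules.
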